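# Total Turning Versus Motion Range for Unicycle Control with Relative Goal Perception Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot approaching a goal should turn little and stay in a predictable region. For a kinematic unicycle that knows its goal exactly, Tarshahani, İşleyen and Arslan obtained finite total turning together with motion predictions of size proportional to the goal distance. We show that no convergent controller keeps both properties when a fixed goal is perceived with relative error up to $\epsilon\in(0,1/2)$, even with exact odometry and unlimited memory. Suppose that a robot at distance $r$ from the goal must afterwards stay within distance $R(r)\ge r$, where $R$ is continuous and nondecreasing with $R(0)=0$. The least worst-case turning needed to get from unit distance to distance $\delta$ is then $\epsilon\int_\delta^1 dr/R(r)$, up to an additive constant and a factor that is $1+O(\epsilon)$ for small $\epsilon$. Finite total turning can be guaranteed if and only if $\int_0^1 dr/R(r)<\infty$. To first order in $\epsilon$, angular feedback linearization with any fixed gains has at least twice the worst-case asymptotic turning of the best distance-decreasing controller. We also show that, with unrestricted range, a fixed turning budget requires $\log(1/\delta)/\log(1+1/\epsilon)+O(1)$ reversals in the worst case, and that this many suffice.

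## I. Introduction

Mobile robots that dock or park often locate their goal with onboard sensors, whose error shrinks as the goal gets closer. Two costs of such an approach are the amount of steering and the space that must be kept free of obstacles.

Tarshahani, İşleyen and Arslan [1] determine both costs for unicycle control by angular feedback linearization [2]. They give an explicit finite total turning. They also bound the trajectory by circular, conic and diamond-shaped sets whose size is proportional to the goal distance. Their analysis assumes an exactly known goal, and they name perception-aware control as the next step.

In this paper, we determine how far these two guarantees extend to a goal perceived with bounded relative error. They cannot both be kept, however small the error and whatever the controller. We find exactly how much the motion prediction must grow to make total turning finite again.

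### A. Motivation and Relevant Literature

Explicit feedback motion predictions are available for several unicycle controllers [1], [3]–[5], and related constructions select safe goals from barrier functions [6]. These works analyze particular controllers with a known goal. Time-governed path following [7] requires a Lipschitz continuous prediction, which limits its radius to a multiple of the state error. We show that this requirement has a cost in turning.

It is classical that steering with a constant bearing offset produces a logarithmic spiral [8]. Homogeneous stabilizers of nonholonomic systems are also known to be fragile under model errors [9]. Both facts concern restricted classes of feedback, whereas a robot with memory may calibrate its sensor or triangulate. In spacecraft guidance, late corrections cost more than early ones, which leads to geometrically spaced corrections [10]. The same mechanism lies behind our logarithmic rates. A unicycle, however, can make a correction cheaper by backing away first.

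The closest sensing models come from geometric search. Klein and Suri [11] use the same relative position error to study how closely a moving target can be followed. Cabello and Giannopoulos [12] bound the path length needed to reach a fixed target from approximate distances, and show that infinitely many path pieces are necessary. Demaine, Fekete and Gal [13] charge for reversals in search on lines and rays. We are not aware of an earlier result relating total turning to motion range over all controllers.

Our lower bounds use an adversary with nested sets, as in convex body chasing [14], and our controllers use set-membership estimation [15]. The resulting integral criterion has the form of Osgood's uniqueness condition [16].

### B. Contributions and Organization of the Paper

Section II describes the model and computes the worst-case turning of the controller of [1] for small errors. Section III proves lower and upper bounds for every motion range and characterizes finite total turning. There we also show that the obstruction occurs for almost every goal under one fixed quantized sensor. Section IV gives a nearly optimal modification of the controller of [1] and the trade-off between turning and reversals. Section V concludes, and the proofs are in the Appendix.

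## II. Unicycle Dynamics, Perception & Control

This section defines the robot, the sensor and the two costs, and then examines angular feedback linearization. Logarithms are natural, and $B(c,\rho)$ is the closed disk with center $c$ and radius $\rho$.

### A. Kinematic Unicycle with Goal Perception Error

The robot has position $x\in\mathbb R^2$, orientation $\theta$ and dynamics

$$\dot x=v\,\mathbf e(\theta),\qquad \dot\theta=\omega, \tag{1}$$

where $\mathbf e=(\cos\theta,\sin\theta)$. Let $\mathbf n=(-\sin\theta,\cos\theta)$. A fixed point $y$ has longitudinal offset $q_y=\mathbf e^{T}(y-x)$, lateral offset $p_y=\mathbf n^{T}(y-x)$, distance $\rho_y=\|y-x\|$ and bearing $\psi_y=\operatorname{atan2}(p_y,q_y)$. For $x\ne y$,

$$\dot p_y=-\omega q_y,\qquad \dot\rho_y=-v\cos\psi_y,\qquad \dot\psi_y=-\omega+\frac{v\sin\psi_y}{\rho_y}. \tag{2}$$

The first identity also holds at $x=y$. It says that only turning changes a lateral offset, with lever arm $q_y$.

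The goal $g$ is fixed and unknown. For a known $\epsilon\in(0,1/2)$, the robot receives an estimate $c(t)$ with

$$\|g-c(t)\|\le\epsilon\,\|c(t)-x(t)\|\qquad\forall t\ge0. \tag{3}$$

Measuring the error relative to the true distance gives the same model. Indeed, for $\hat c=x+(1-\epsilon^2)(c-x)$, expanding squares shows that

$$\|y-c\|\le\epsilon\|c-x\|\iff\|y-\hat c\|\le\epsilon\|y-x\|. \tag{4}$$

Throughout, the robot starts facing its first estimate at unit distance: $x(0)=0$, $\theta(0)=0$ and $c(0)=(1,0)$. With exact perception it would not need to turn at all. We write $\eta:=\epsilon/(1-\epsilon)<1$.

**Definition 1** (Controllers and Runs). A *controller* maps measurable signals $c$ to locally integrable inputs $(v,\omega)$, so that signals agreeing on $[0,t]$ give the same trajectory on $[0,t]$. A *run* consists of a goal, a signal and the resulting trajectory satisfying (3). The controller is *convergent* if $x(t)\to g$ in every run.

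A controller may therefore use its exact pose and all past estimates, and it need not be continuous.

### B. Total Turning and Motion Range

Let $r(t):=\|x(t)-g\|$. For $\delta\in(0,1/2)$, let $t_\delta$ be the first time at which $r=\delta$. The *total turning* of a run is $\int_0^\infty|\omega|\,dt$. The *worst-case turning* and the *turning coefficient* of a convergent controller are

$$\Theta(\delta):=\sup_{\text{runs}}\int_0^{t_\delta}|\omega|\,dt,\qquad \Lambda:=\limsup_{\delta\to0}\frac{\Theta(\delta)}{\log(1/\delta)}.$$

**Definition 2** (Motion Range). A *range function* is a continuous nondecreasing $R:[0,\infty)\to[0,\infty)$ with $R(0)=0$ and $R(r)\ge r$. A controller has *motion range* $R$ if every run satisfies

$$r(t')\le R(r(t))\qquad\forall t'\ge t\ge0. \tag{5}$$

Let $\Theta_R^*(\delta)$ be the infimum of $\Theta(\delta)$ over convergent controllers with motion range $R$, and put

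$$I_R(\delta):=\int_\delta^1\frac{dr}{R(r)}.$$

The circular prediction of [1] corresponds to $R(r)=r$. Its conic and diamond-shaped predictions lie in $B(g,2r)$.[^1] Hence any enlargement of these sets about the goal by a fixed factor gives a linear range. The same holds for every Lipschitz prediction, essentially as observed in [7].

[^1]: The cone lies in $B(g,r)$. The side vertices of the diamond are at distance $r\sin|\psi|/\sin T$ from the goal [1, Lemma 3], where $\psi$ is the heading error and the total turning $T$ satisfies $|\psi|\le T\le(\pi+\operatorname{Si}(\pi))/2<5\pi/6$.

**Lemma 1** (Lipschitz Predictions Have Linear Range). *Let $\mathcal M(x,\theta,g)$ be nonempty sets with $\mathcal M(g,\theta,g)=\{g\}$, whose distance to every point is $L$-Lipschitz in $x$ for some $L\ge1$. Suppose that in every run and at every time, $\mathcal M(x,\theta,g)$ contains all future positions. Then the controller has motion range $R(r)=Lr$. If $\mathcal M(x,\theta,c)$ contains them instead, it has motion range $R(r)=(L+\epsilon)r/(1-\epsilon)$.*

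*Proof.* See Appendix A.

Conversely, motion range $R$ gives the prediction $B\big(c,\ \epsilon m+R((1+\epsilon)m)\big)$ with $m=\|c-x\|$. The robot can compute this set from its current estimate.

### C. Angular Feedback Linearization under Perception Error

Applied to the estimate, the control law of [1] is

$$v=\kappa_v q_c,\qquad \omega=\kappa_\omega\hat\psi+\tfrac{\kappa_v}{2}\sin2\hat\psi,\qquad \hat\psi=\arctan(p_c/q_c), \tag{6}$$

with gains $\kappa_v,\kappa_\omega>0$. For such a feedback law, a run means any absolutely continuous closed-loop solution satisfying (3). When $c\equiv g$, its total turning is finite for all gains [1, Proposition 1].

**Proposition 1** (Turning of Angular Feedback Linearization). *Fix the gains and let $\mu=\kappa_\omega/\kappa_v$. For all sufficiently small $\epsilon$, the law (6) is convergent, has motion range $R(r)=r$, and satisfies*

$$\Lambda=\big(1+\max(\mu,1/\mu)\big)\,\epsilon+O(\epsilon^2),$$

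*where the implied constant depends only on $\mu$. A constant bearing error of size $\epsilon$ causes infinite total turning.*

*Proof.* See Appendix B.

A low angular gain amplifies a constant error, and a high one amplifies a rapidly alternating error. To first order, the best choice is $\kappa_\omega=\kappa_v$, which gives $2\epsilon$.

## III. Unicycle Total Turning Versus Motion Range

In this section, we bound the turning of all controllers from below, construct a controller that nearly attains the bound, and characterize finite total turning.

### A. A Lower Bound for All Controllers

We construct estimates that maintain a disk of possible goals. Whenever the robot comes close enough to force the disk to shrink, the disk keeps its point farthest from the heading line.

Fix a convergent controller and $a\in(0,1)$. Put $m_k=a^k$, $t_0=0$ and $c_0=c(0)$. For $k\ge1$, let

$$c_k=c_{k-1}\pm\epsilon(m_{k-1}-m_k)\,\mathbf n(\theta(t_{k-1})), \tag{7}$$

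with the sign of $p_{c_{k-1}}(t_{k-1})$, or plus if that offset is zero. Report $c_k$ on $(t_{k-1},t_k]$, where $t_k$ is the first time after $t_{k-1}$ with $\|x-c_k\|=m_k$. Define

$$D_k=B(c_k,\epsilon m_k),\qquad \gamma=\frac{(1+\epsilon)/a-2\epsilon}{1-\epsilon}>1.$$

Note that $\gamma\to1$ as $a\to1$. The largest lateral offset of a point of the current disk is

$$H(t)=|p_{c_k}(t)|+\epsilon m_k\quad\text{on }(t_{k-1},t_k],\qquad H(0)=\epsilon.$$

**Lemma 2** (Adversarial Estimates). *All $t_k$ are finite, and the following hold for $k\ge1$.*

*(a) For every $y\in D_k$, the trajectory on $[0,t_k]$ is part of a run with goal $y$.*

*(b) $m_{k-1}\le\|x(t_{k-1})-c_k\|\le((1-\epsilon)\gamma+\epsilon)m_k\le\gamma m_k$.*

*(c) $H$ is absolutely continuous on $[0,t_k]$, and $|\dot H|\le|\omega|\,\|x-c_k\|$ almost everywhere on $(t_{k-1},t_k]$.*

*(d) For each $\delta\in(0,1/2)$, some run follows this trajectory up to its time $t_\delta$. The index $k$ with $t_\delta\in(t_{k-1},t_k]$ satisfies $m_k\le\|x(t_\delta)-c_k\|\le\delta/(1-\epsilon)$.*

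*Proof.* See Appendix C.

Thus neither driving nor sensing reduces $H$. Only turning does, and the motion range limits its lever arm.

**Proposition 2** (Turning Lower Bound). *For every range function $R$ and all $\epsilon,\delta\in(0,1/2)$,*

$$\Theta_R^*(\delta)\ \ge\ \int_\delta^1\frac{\epsilon\,dr}{(1-\epsilon)R(r)+\epsilon r}-1\ \ge\ \epsilon I_R(\delta)-1. \tag{8}$$

*Proof.* See Appendix D.

### B. A Matching Controller

Our controller stores a compact convex set $K$ of possible goals, initially $B(c(0),\epsilon)$. To *sample* means to replace $K$ by $K\cap B(c,\epsilon\|c-x\|)$, so $g\in K$ throughout every run. Each straight drive or turn in place takes one time unit. If an inconsistent signal empties $K$, the robot stops.

Fix $a\in(\sqrt\eta,1)$ and put $d_k=(1-\epsilon)a^k$. Round $k=1,2,\dots$ has three steps.

1. **Approach.** Drive forward until $\operatorname{dist}(x,K)=d_{k+1}$, then sample. Repeat until $\operatorname{dist}(x,K)\le d_k$ holds after a sample.
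2. **Retreat.** If $\max_{y\in K}\rho_y<R(d_{k+1})$, drive backward until equality holds.
3. **Turn.** Turn in place through the smallest angle that gives $q_y>0$ and $|p_y|\le\eta d_k$ for all $y\in K$.

The retreat uses the permitted space to lengthen the lever arm. For $R(r)=r$ it never occurs.

**Proposition 3** (Turning Upper Bound). *For every range function $R$ and $\epsilon\in(0,1/2)$, this controller is convergent and has motion range $R$. If $I_R(0)<\infty$, its total turning is bounded uniformly over all runs. Letting $a\to1$ gives*

$$\Theta_R^*(\delta)\le\frac{\epsilon(1+\epsilon)}{(1-\epsilon)\sqrt{1-2\epsilon}}\,\big(I_R(\delta)+\log3\big). \tag{9}$$

*If $I_R(0)=\infty$ and $R(r)/r\to\infty$ as $r\to0$, then*

$$\lim_{\delta\to0}\frac{\Theta_R^*(\delta)}{I_R(\delta)}=\frac{\epsilon}{1-\epsilon}. \tag{10}$$

*Proof.* See Appendix E.

The coefficients of $I_R$ in (8) and (9) differ by the factor $1+3\epsilon+O(\epsilon^2)$. Table I lists some examples.

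**Table I. Least worst-case turning as $\delta\to0$**

| $R(r)$ for small $r$ | $\Theta_R^*(\delta)$ |
|---|---|
| $Lr$ | $(1+O(\epsilon))\,\frac{\epsilon}{L}\log\frac1\delta+O(1)$ |
| $r\log\frac1r$ | $\big(\frac{\epsilon}{1-\epsilon}+o(1)\big)\log\log\frac1\delta$ |
| $r\log^2\frac1r$, or $r^\alpha$ with $0<\alpha<1$ | bounded |

### C. Finite Total Turning

The estimates (7) react to the robot's heading. Infinite turning also occurs with an ordinary multiresolution sensor that is fixed before the controller is chosen.

Let $Q_0$ be the axis-parallel square inscribed in $B(c(0),\epsilon)$. For $g\in Q_0$ off the dyadic grid lines, let $Q_k$ be the dyadic subsquare of level $k$ containing $g$. The *quadtree sensor* reports the center of $Q_k$ until the robot comes within distance $2^{-k}$ of that center, and then passes to level $k+1$. If the switching times accumulate, it reports $g$ from then on.

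**Proposition 4** (Infinite Turning for Almost Every Goal). *The quadtree sensor satisfies (3). If $I_R(0)=\infty$, then under this sensor every convergent controller with motion range $R$ has infinite total turning for Lebesgue-almost every $g\in Q_0$.*

*Proof.* See Appendix F.

**Proposition 5** (Finite Turning Criterion). *Let $\epsilon\in(0,1/2)$ and let $R$ be a range function. There is a convergent controller with motion range $R$ and finite total turning in every run if and only if*

$$\int_0^1\frac{dr}{R(r)}<\infty.$$

*Proof.* Combine Propositions 3 and 4. ∎

The criterion does not depend on $\epsilon$. It excludes every Lipschitz prediction of Lemma 1 and every fixed enlargement of the predictions of [1]. In contrast, $R(r)=r+r^\alpha$ gives finite total turning with a locally Hölder continuous prediction of any exponent $\alpha\in(0,1)$.

## IV. Consequences for Unicycle Control Design

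We now show how to approach the lower bound without memory, and how many reversals are needed to keep turning bounded.

### A. Clipped Angular Feedback Linearization

By Propositions 2 and 3, the best turning coefficient for $R(r)=r$ is $\epsilon+O(\epsilon^2)$. To first order, the best-tuned law (6) can therefore be improved by a factor of two, and by no more, while keeping its circular prediction. Clipping recovers almost all of this factor.

**Proposition 6** (Clipped Steering). *Fix the gains and a constant $A>1+\kappa_v/\kappa_\omega$. Clip $\omega$ in (6) to $[-A\epsilon\kappa_v,A\epsilon\kappa_v]$. For sufficiently small $\epsilon$, and from the aligned start of Section II-A, the resulting law is convergent, has motion range $R(r)=r$, and satisfies $\Lambda\le A\epsilon+O(\epsilon^2)$.*

*Proof.* See Appendix G.

A high angular gain allows $A$ to be arbitrarily close to one.

### B. Total Turning Versus Reversals

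A run has at most $N$ *reversals* before $t_\delta$ if $(0,t_\delta]$ splits into $N+1$ intervals, on each of which $v\ge0$ almost everywhere or $v\le0$ almost everywhere. Let $N(\delta)$ be the least such $N$ valid for all runs, possibly infinite. The next result places no restriction on the motion range.

**Proposition 7** (Turning and Reversals). *For $\epsilon,\delta\in(0,1/2)$, every convergent controller satisfies*

$$\frac{\Theta(\delta)}{\epsilon}+\big(N(\delta)+1\big)\log\Big(1+\frac1\epsilon\Big)\ \ge\ \log\frac{1-\epsilon}{\delta}. \tag{11}$$

*Conversely, for every $\Theta_0>0$, there is a convergent controller with total turning at most $\Theta_0$ in every run, uniformly bounded path length, and*

$$N(\delta)\le\left\lceil\frac{\log(1/\delta)}{\log(1+1/\epsilon)}\right\rceil\qquad\forall\delta\in(0,1/2). \tag{12}$$

*Proof.* See Appendix H.

For fixed $\epsilon$ and a fixed positive turning budget, this determines the least number of reversals up to an additive constant. For forward-only or backward-only robots, which are also considered in [1], inequality (11) gives $\Lambda\ge\epsilon$ however much space is available.

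## V. Conclusions

Under relative goal perception error, the turning that a unicycle must spend is governed by $\epsilon\int dr/R(r)$. Finite total turning and a linear motion range, which hold together in [1], cannot both be made robust. For small errors, clipped steering is nearly optimal among distance-decreasing controllers. Bounded turning requires a superlinear range and logarithmically many reversals.

For a linear range and fixed $\epsilon$, our bounds do not determine the exact turning coefficient. The set-based controllers also rely on exact odometry and a stationary goal, and we make no claim about them under wheel slip.

## References

[1] A. Tarshahani, A. İşleyen, and Ö. Arslan, "Total turning and motion range prediction for safe unicycle control," arXiv:2311.12532, 2023.

[2] S.-O. Lee, Y.-J. Cho, M. Hwang-Bo, B.-J. You, and S.-R. Oh, "A stable target-tracking control for unicycle mobile robots," *Proc. IEEE/RSJ IROS*, 2000.

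[3] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Feedback motion prediction for safe unicycle robot navigation," arXiv:2209.12648, 2022.

[4] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Adaptive headway motion control and motion prediction for safe unicycle motion design," arXiv:2304.02760, 2023.

[5] A. İşleyen, A. Kadu, R. van de Molengraft, and Ö. Arslan, "Adaptive dual-headway unicycle pose control and motion prediction for optimal sampling-based feedback motion planning," arXiv:2412.10350, 2024.

[6] Ö. Arslan and N. Atanasov, "Control barrier corridors: From safety functions to safe sets," arXiv:2603.06494, 2026.

[7] Ö. Arslan, "Time governors for safe path-following control," arXiv:2212.01444, 2022.

[8] K. N. Boyadzhiev, "Spirals and conchospirals in the flight of insects," *College Math. J.*, vol. 30, 1999.

[9] D. A. Lizárraga, P. Morin, and C. Samson, "Non-robustness of continuous homogeneous stabilizers for affine control systems," *Proc. IEEE CDC*, 1999.

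[10] J. V. Breakwell, "The optimum spacing of corrective thrusts in interplanetary navigation," in *Optimization Techniques*, G. Leitmann, Ed., Academic Press, 1962.

[11] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573, 2013.

[12] S. Cabello and P. Giannopoulos, "Searching in Euclidean spaces with predictions," arXiv:2408.04964, 2024.

[13] E. D. Demaine, S. P. Fekete, and S. Gal, "Online searching with turn cost," *Theoret. Comput. Sci.*, vol. 361, 2006.

[14] J. Friedman and N. Linial, "On convex body chasing," *Discrete Comput. Geom.*, vol. 9, 1993.

[15] D. P. Bertsekas and I. B. Rhodes, "Recursive state estimation for a set-membership description of uncertainty," *IEEE Trans. Automat. Control*, vol. 16, 1971.

[16] W. F. Osgood, "Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung," *Monatsh. Math. Phys.*, vol. 9, 1898.

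## Appendix: Proofs

### A. Proof of Lemma 1

For $y\in\mathcal M(x,\theta,g)$, the Lipschitz property gives

$$\|y-g\|=\operatorname{dist}(y,\mathcal M(g,\theta,g))\le L\|x-g\|.$$

In the same way, $y\in\mathcal M(x,\theta,c)$ gives $\|y-c\|\le L\|x-c\|$. By (3), we then have $\|y-g\|\le(L+\epsilon)\|x-c\|$ and $\|x-c\|\le r/(1-\epsilon)$. ∎

### B. Proof of Proposition 1

Rescale time so that $\kappa_v=1$ and $\kappa_\omega=\mu$. The vector $c-x$ is obtained by rotating $g-x$ through an angle $b$ and scaling it by a factor $\lambda$. By (3), $|b|\le\arcsin\epsilon$ and $\lambda=1+O(\epsilon)$. Conversely, $\lambda=1$ and $|b|\le\epsilon$ imply (3).

Let $\psi=\psi_g$, so that $|\psi(0)|\le\arcsin\epsilon$. While $\psi=O(\epsilon)$, we have $\hat\psi=\psi+b$, and (2) gives

$$\begin{aligned}
\dot r/r&=-\lambda\cos\hat\psi\cos\psi=-1+O(\epsilon),\\
\dot\psi&=\lambda\cos\hat\psi\sin\psi-\omega=\psi-\omega+O(\epsilon^2).
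\end{aligned} \tag{13}$$

Since $\omega=(1+\mu)(\psi+b)+O(\epsilon^2)$, it follows that

$$\dot\psi=-\mu\psi-(1+\mu)b+O(\epsilon^2). \tag{14}$$

For small $\epsilon$, this velocity points strictly inward near both ends of the interval $|\psi|\le2(1+1/\mu)\epsilon$. Hence these estimates hold for all time, $r$ decreases to zero, and $t_\delta=(1+O(\epsilon))\log(r(0)/\delta)$.

*Upper bound.* Put $u_1=\psi-\dot\psi$ and $u_2=\mu\psi+\dot\psi$. Then $u_1=\omega+O(\epsilon^2)$ and $|u_2|\le(1+\mu)\epsilon+O(\epsilon^2)$. The cross terms in $u_1^2$ and $u_2^2$ are multiples of the derivative of $\psi^2$. So, uniformly in $t$,

$$\begin{aligned}
\int_0^tu_1^2&=\int_0^t(\psi^2+\dot\psi^2)+O(\epsilon^2)\\
&\le\max(1,\mu^{-2})\int_0^t(\mu^2\psi^2+\dot\psi^2)+O(\epsilon^2)
=\max(1,\mu^{-2})\int_0^tu_2^2+O(\epsilon^2).
\end{aligned}$$

Since $(1+\mu)\max(1,1/\mu)=1+\max(\mu,1/\mu)$, the Cauchy–Schwarz inequality yields

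$$\int_0^t|\omega|\le\big[(1+\max(\mu,1/\mu))\epsilon+O(\epsilon^2)\big]t+O(\epsilon)\sqrt t$$

in every run. Setting $t=t_\delta$ gives the upper bound.

*Lower bound.* Take $\lambda=1$, and choose $g$ so that $b(0)=\epsilon$. If $b\equiv\epsilon$, then (14) gives $\psi=-(1+1/\mu)\epsilon+O(\epsilon^2)$ for all large $t$. Thus $|\omega|=(1+1/\mu)\epsilon+O(\epsilon^2)$ for all large $t$, and the total turning is infinite.

Next, let $b=\pm\epsilon$ change sign every $\epsilon$ time units, so that $|\int_0^tb|\le\epsilon^2$. Variation of constants in (14) and integration by parts give $\psi=O(\epsilon^2)$ for all large $t$. Thus $|\omega|=(1+\mu)\epsilon+O(\epsilon^2)$ for all large $t$. One of these two runs matches the upper bound. ∎

### C. Proof of Lemma 2

By (7), $\|c_k-c_{k-1}\|=\epsilon(m_{k-1}-m_k)$, so $D_k\subseteq D_{k-1}$.

At time $t_{k-1}$, replacing $c_{k-1}$ by $c_k$ leaves the longitudinal offset unchanged. It increases the absolute lateral offset by exactly $\epsilon(m_{k-1}-m_k)$. Hence $H$ is continuous there, and

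$$m_{k-1}\le\|x(t_{k-1})-c_k\|\le m_{k-1}+\epsilon(m_{k-1}-m_k)=((1-\epsilon)\gamma+\epsilon)m_k.$$

This proves (b), and (c) follows from (2).

While $c_j$ is reported, $\|x-c_j\|\ge m_j$, so (3) holds for every goal in $D_j$. Suppose that $t_{k-1}$ is finite. Reporting $c_k$ forever after $t_{k-1}$ then gives a run with goal $c_k$, and convergence forces $t_k<\infty$. Likewise, reporting $y\in D_k$ forever after $t_k$ gives a run with goal $y$. By causality, this proves (a).

For (d), choose $J$ with $m_J\le\delta$ and apply (a) to $g=c_J$. Then $0<t_\delta\le t_J$, because $r(0)\ge1-\epsilon>\delta$. At time $t_\delta$, condition (3) gives $(1-\epsilon)\|x-c_k\|\le\delta$. ∎

### D. Proof of Proposition 2

Apply Lemma 2 to a convergent controller with motion range $R$, and put $h=\gamma H/\eta$. On $(t_{k-1},t_k]$ we have $H\ge\epsilon m_k$, so

$$(1-\epsilon)\gamma m_k\le h,\qquad \epsilon m_k\le\eta h.$$

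Let $y$ be the point of $D_k$ closest to $x(t_{k-1})$. By (b), $\|x(t_{k-1})-y\|\le(1-\epsilon)\gamma m_k$. By (a), the range condition (5) applies with goal $y$. Therefore, for $t\in(t_{k-1},t_k]$,

$$\|x(t)-c_k\|\le R\big((1-\epsilon)\gamma m_k\big)+\epsilon m_k\le R(h(t))+\eta h(t).$$

By (c), it follows that $f(h)|\dot h|\le\gamma|\omega|$ almost everywhere, where

$$f(r):=\frac{\eta}{R(r)+\eta r}=\frac{\epsilon}{(1-\epsilon)R(r)+\epsilon r},\qquad \frac{\epsilon}{R(r)}\le f(r)\le\frac\epsilon r.$$

We have $h(0)\ge1-\epsilon$. In the run of (d), $H(t_\delta)\le(1+\epsilon)\delta/(1-\epsilon)$, so $h(t_\delta)\le\gamma(1+1/\epsilon)\delta$. Integrating, with oriented integrals,

$$\gamma\,\Theta(\delta)\ge\int_{\gamma(1+1/\epsilon)\delta}^{1-\epsilon}f(r)\,dr\ge\int_\delta^1f(r)\,dr-\epsilon\log\frac{\gamma(1+\epsilon)}{\epsilon(1-\epsilon)}.$$

Let $a\to1$. Both $\epsilon\log(1+1/\epsilon)$ and $-\epsilon\log(1-\epsilon)$ increase with $\epsilon$, so the subtracted term is then at most $\tfrac12\log6<1$. ∎

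### E. Proof of Proposition 3

We show by induction that, at the end of round $k$, every $y\in K$ satisfies

$$q_y>0,\qquad |p_y|\le\eta d_k,\qquad \rho_y\ge d_{k+1}\ \text{at all times so far}. \tag{15}$$

This holds at the start, with $k=0$, because $\eta d_0=\epsilon$. Assume it for $k-1$.

*Approach.* Since $\eta<a^2$, we have $|p_y|\le\eta d_{k-1}<d_{k+1}\le\rho_y$ during this step. No $q_y$ can vanish, so all remain positive and all $\rho_y$ decrease. Consequently each drive ends, and the total length of the drives is at most the initial value of $\max_Kq_y$. Each drive has length at least $d_k-d_{k+1}$, so there are finitely many.

Let $B(c,\epsilon m)$ be the last sampled disk, with $m=\|c-x\|$. It contains $K$, so $(1-\epsilon)m\le\operatorname{dist}(x,K)\le d_k$. At the end of the approach, therefore,

$$K\subseteq B(c,\eta d_k),\qquad r\le(1+2\eta)d_k\le3d_k. \tag{16}$$

*Retreat.* Driving backward preserves $p_y$ and increases $q_y$ and $\rho_y$. By (16), after this step every $y\in K$ has

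$$\rho_y\ge\ell_k:=\max\big(d_{k+1},\ R(d_{k+1})-2\eta d_k\big).$$

*Turn.* The turning angles acceptable for a point $y$ form the interval

$$[\psi_y-\alpha_y,\ \psi_y+\alpha_y]\subset(-\pi,\pi),\qquad \alpha_y=\arcsin(\eta d_k/\rho_y).$$

These intervals have a common point. Indeed, a heading line through $c$ gives $|p_y|\le\eta d_k<\rho_y$ on $K$. Then $q_y$ has one sign on the connected set $K$, and one of the two orientations of that line makes it positive.

The common point nearest zero has magnitude $\phi_k=\max_{y\in K}\max(0,|\psi_y|-\alpha_y)$. Since $|\psi_y|\le\arcsin(\eta d_{k-1}/\rho_y)$, the mean value theorem gives

$$\phi_k\le\frac{\eta(d_{k-1}-d_k)}{\sqrt{\ell_k^2-\eta^2d_{k-1}^2}}. \tag{17}$$

After this turn, (15) holds for $k$.

*Range and convergence.* Let $t\le t'$. If there is no backward motion in $[t,t']$, then $r(t')\le r(t)$. Otherwise, let $k$ be the last round with backward motion in $[t,t']$. Then $r(t')\le R(d_{k+1})$, while $r(t)\ge d_{k+1}$ by (15). Thus (5) holds. By (16), $r\le R(3d_k)$ at all times after the $k$th approach, so $r\to0$.

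*Turning.* We have $d_{k-1}-d_k=a^{-2}(d_{k+1}-d_{k+2})$, and $R$ is nondecreasing. So (17) implies

$$\phi_k\le C_k\int_{d_{k+2}}^{d_{k+1}}\frac{dr}{R(r)},\qquad C_k:=\frac{\eta\,R(d_{k+1})}{a^2\sqrt{\ell_k^2-\eta^2d_{k-1}^2}}.$$

From $R(d_{k+1})\le(1+2\eta/a)\ell_k$ and $d_{k-1}\le\ell_k/a^2$, we get

$$C_k\le C(a):=\frac{\eta(1+2\eta/a)}{\sqrt{a^4-\eta^2}}.$$

The total turning is therefore at most $C(a)I_R(0)$.

By (16), the $k$th turn precedes $t_\delta$ only if $d_k>\delta/3$. Using $R(r)\ge r$,

$$\Theta(\delta)\le C(a)\,I_R(a^2\delta/3)\le C(a)\big(I_R(\delta)+\log(3/a^2)\big).$$

Letting $a\to1$ proves (9).

Under the assumptions of (10), $C_k\to\eta/a^2$ and $I_R(\delta)\to\infty$. Hence $\limsup_{\delta\to0}\Theta_R^*(\delta)/I_R(\delta)\le\eta/a^2$ for every $a\in(\sqrt\eta,1)$. The integrand in (8) is asymptotic to $\eta/R(r)$ as $r\to0$, which gives the matching lower limit. ∎

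### F. Proof of Proposition 4

Let $c_k$ now denote the center of $Q_k$, reported on $(t_{k-1},t_k]$, with $t_0=0$. The half-diagonal of $Q_k$ is $\epsilon2^{-k}$, so

$$\|x(t_{k-1})-c_k\|\ge2^{1-k}-\epsilon2^{-k}>2^{-k}.$$

Thus $\|x-c_k\|\ge2^{-k}$ while $c_k$ is reported, and (3) holds. As in Appendix C, convergence makes every $t_k$ finite. By causality, the pose at $t_k$ depends only on $Q_k$. Moreover, $r(t_k)\le\tfrac32\,2^{-k}$.

Let $\nu$ be a unit normal of the heading line at $t_k$ with $\nu^T(c_k-x(t_k))\ge0$. Among the 16 subsquares of $Q_k$ of level $k+2$, select the corner one in the direction given by the signs of the coordinates of $\nu$. Break ties by a fixed rule. Since $Q_k$ has side $\sqrt2\,\epsilon2^{-k}$, every point $y$ of that subsquare satisfies

$$|p_y(t_k)|\ge\nu^T(y-c_k)\ge(|\nu_1|+|\nu_2|)\frac{\sqrt2\,\epsilon2^{-k}}4\ge\frac{\epsilon2^{-k}}4.$$

Draw $g$ uniformly from $Q_0$, and let $E_k$ be the event that it lies in this subsquare. Given $Q_k$, this event has probability $1/16$, and it is determined by $Q_{k+2}$. Fix $j\ge2$ with $2^{-j}\le\epsilon/12$. Then $E_j,E_{2j},\dots$ are independent.

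At time $t_{k+j}$ we have $|p_g|\le r\le\epsilon2^{-k}/8$. After $t_k$ we have $|q_g|\le R(2^{1-k})$ by (5). So on $E_k$, the first identity in (2) gives

$$\int_{t_k}^{t_{k+j}}|\omega|\,dt\ge\beta_k:=\frac{\epsilon2^{-k}}{8R(2^{1-k})}.$$

Here $\beta_k\le1$. Also,

$$\int_{2^{1-k}}^{2^{1-k+j}}\frac{dr}{R(r)}\le\frac{2^{j+4}}{\epsilon}\beta_k,$$

so $I_R(0)=\infty$ implies $\sum_i\beta_{ij}=\infty$.

The partial sums of $\sum_i\beta_{ij}\mathbf 1_{E_{ij}}$ thus have means tending to infinity and variances at most their means. By Chebyshev's inequality and monotonicity, they diverge almost surely. The time intervals involved do not overlap, so the total turning is almost surely infinite. ∎

### G. Proof of Proposition 6

Use the notation of Appendix B, and choose $A'$ with $1+1/\mu<A'<A$. At $\psi=A'\epsilon$, the clipped input satisfies

$$\omega\ge\min\big(A,\ (1+\mu)(A'-1)\big)\epsilon-O(\epsilon^2).$$

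Both entries of the minimum exceed $A'$. For small $\epsilon$, (13) therefore gives $\dot\psi<0$ near $\psi=A'\epsilon$, and symmetrically $\dot\psi>0$ near $-A'\epsilon$. Hence $|\psi|\le A'\epsilon$ and $\dot r/r=-1+O(\epsilon)$ for all time. Since $|\omega|\le A\epsilon$, the claims follow. ∎

### H. Proof of Proposition 7

*Lower bound.* Assume that $\Theta(\delta)$ and $N(\delta)$ are finite, and take the run of Lemma 2(d). Let $(s,s']\subseteq(0,t_\delta]$ be an interval without reversal. Replacing $(\theta,v)$ by $(\theta+\pi,-v)$ if necessary, which leaves $H$ unchanged, assume $v\ge0$ there. We claim that

$$\log\frac{H(t_{k-1})}{H(t_k)}\le\frac\gamma\epsilon\int_{t_{k-1}}^{t_k}|\omega|\,dt\qquad\text{whenever }t_{k-1},t_k\in(s,s']. \tag{18}$$

Let $p,q,\rho,\psi$ refer to $c_k$, and put $\rho_0=\rho(t_{k-1})$. By Lemma 2(b), $m_k<\rho_0\le\gamma m_k$.

We have $q_{c_{k-1}}(t_{k-1})\ge0$. Otherwise the distance to $c_{k-1}$ would be nondecreasing just before it first fell to $m_{k-1}$. By (7), $q(t_{k-1})\ge0$ as well. Let $\tau$ be the last time in $[t_{k-1},t_k]$ with $\rho=\rho_0$. Since $\rho<\rho_0$ on $(\tau,t_k]$, we also have $q(\tau)\ge0$.

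By (2) and $v\ge0$, the angle $|\psi|\in[0,\pi]$ decreases at rate at most $|\omega|$. At both $t_{k-1}$ and $\tau$, it lies in $[0,\pi/2]$ and $|p|=\rho_0\sin|\psi|$. Therefore

$$|p(\tau)|\ge|p(t_{k-1})|-\rho_0\int_{t_{k-1}}^{\tau}|\omega|\,dt.$$

On $[\tau,t_k]$ we have $|\dot p|\le\rho_0|\omega|$. Together these give

$$H(t_{k-1})\le H(t_k)+\gamma m_k\int_{t_{k-1}}^{t_k}|\omega|\,dt.$$

Since $H(t_k)\ge\epsilon m_k$ and $\log(1+u)\le u$, this proves (18).

Suppose that $(s,s']$ contains $n\ge1$ of the times $t_k$. Summing (18) and using $\epsilon m_k\le H(t_k)\le(1+\epsilon)m_k$ gives

$$(n-1)\log\frac1a\le\log\Big(1+\frac1\epsilon\Big)+\frac\gamma\epsilon\int_s^{s'}|\omega|\,dt.$$

This inequality is trivial for $n=0$. If $t_\delta\in(t_{k-1},t_k]$, then $(0,t_\delta]$ contains at least $k-1$ of these times, and $a^k\le\delta/(1-\epsilon)$. Summing over the $N(\delta)+1$ intervals,

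$$\log\frac{1-\epsilon}{\delta}\le\frac\gamma\epsilon\Theta(\delta)+(N(\delta)+1)\log\Big(1+\frac1\epsilon\Big)+(N(\delta)+2)\log\frac1a.$$

Letting $a\to1$ proves (11).

*Construction.* The robot repeatedly drives past the goal, maintaining $K$ as in Section III-B. Put

$$\zeta=\frac{\epsilon}{1+\epsilon}<\frac13,\qquad \sigma_k=2^{-k}\min\Big(\frac\zeta{28},\frac{\Theta_0}4\Big),\qquad w_0=\epsilon,\qquad w_{k+1}=(\zeta+7\sigma_k)w_k.$$

Then $w_k\le\epsilon\zeta^k\exp(14\sigma_0/\zeta)\le\zeta^k$. At the start of pass $k=0,1,\dots$, we maintain

$$|p_y|\le w_k\text{ on }K,\qquad q_y\text{ has one sign on }K,\qquad \operatorname{diam}K\le3w_k/\zeta. \tag{19}$$

These conditions hold for $k=0$. Write $w=w_k$ and $\sigma=\sigma_k$.

Let $S$ be the projection of the current $K$ onto the heading line. The robot drives straight to the far end of $S$. On the way, it samples at finitely many positions, chosen so that every point of $S$ is within $\sigma w/2$ of one of them.

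Take $y,y'$ in the resulting set $K$, and put

$$U=|q_y-q_{y'}|,\qquad \Delta=|p_y-p_{y'}|,\qquad P=|p_y|+|p_{y'}|.$$

By (4), every sampling position $x$ satisfies $\|y-y'\|\le\epsilon(\|y-x\|+\|y'-x\|)$. By reflection in the heading line, the minimum of this sum of distances over $S$ is $\sqrt{U^2+P^2}$. Hence

$$\sqrt{U^2+\Delta^2}-\epsilon\sqrt{U^2+P^2}\le\epsilon\sigma w. \tag{20}$$

Since $P\le2w$, this gives $\operatorname{diam}K\le\eta(2+\sigma)w\le3w$. Since $\Delta\le P$, the left side of (20) is nondecreasing in $U$, so $\Delta\le\epsilon P+\epsilon\sigma w$. If $p_y$ and $p_{y'}$ have the same sign, then $P\le2w-\Delta$. Otherwise $P=\Delta$. In both cases,

$$\Delta\le(2\zeta+\sigma)w.$$

Let $z\in K$ be the midpoint of two points of $K$ with the largest and smallest lateral offsets. Then $|p_y-p_z|\le(\zeta+\sigma/2)w$ on $K$. The robot is within $w+3w/\zeta<w/\sigma$ of $z$. It continues in the same direction until $\rho_z=w/\sigma$. It then turns through an angle of at most $\arcsin\sigma\le2\sigma$, so that its heading line passes through $z$. After this turn,

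$$|p_y|\le(\zeta+\sigma/2)w+2\sigma\cdot3w\le w_{k+1}\qquad\forall y\in K.$$

Also $|q_z|=w/\sigma>\operatorname{diam}K$ and $\operatorname{diam}K\le3w_{k+1}/\zeta$. Thus (19) holds for $k+1$.

The total turning is at most $\sum_k2\sigma_k\le\Theta_0$. Pass $k$ is straight and ends within $2w_k/\sigma_k\le2(2\zeta)^k/\sigma_0$ of the goal. As $2\zeta<1$, the robot converges with uniformly bounded path length.

During pass $k$, after at most $k$ reversals, the robot crosses the projection of $g$ onto its heading line. There $r\le w_k\le\zeta^k$, which proves (12). ∎
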